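\documentclass{article}

\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{On the Dvoretzky-Kiefer-Wolfowitz Inequality \\ under Dependence via Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{roth} proved a Dvoretzky-Kiefer-Wolfowitz-type inequality for observations whose joint law fulfills approximate tensorization of entropy (ATE). We give a simpler proof, which starts from the definition of ATE and takes about one page. Its core is a deterministic inequality: the hyperbolic sine of the largest difference between two distribution functions is controlled by the average hyperbolic cosine of their difference. Taking expectations then replaces the grid, the bracketing and the union bound of the original argument. The resulting tail bound has the same prefactor and twice the exponent. We also remove the continuity assumption on the marginals and, by a separate bisection argument, the logarithmic loss in the rate of convergence.
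\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Many guarantees in nonparametric statistics rest on the uniform closeness of an empirical cumulative distribution function (CDF) to its mean. For a random vector $X \in \R^n$, write
\begin{align*}
    \hat F_n(x) := \frac1n \sum_{i=1}^n \ind{X_i \leq x}, \qquad
    \bar F(x) := \E[\hat F_n(x)], \qquad
    \Delta_n := \sup_{x \in \R} |\hat F_n(x) - \bar F(x)|.
\end{align*}
For i.i.d.\ entries, the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality states that $\P(\Delta_n \geq r) \leq 2e^{-2nr^2}$ \citep{dkw, massart}; see \citet{reeve} for a short proof.

Several notions of weak dependence admit a counterpart. \citet{bobkov} assume a log-Sobolev inequality and a Lipschitz $\bar F$, and obtain the rate $n^{-1/3}$ up to a logarithm. \citet{jerison} treats regenerative Markov chains. Under Dobrushin's condition and a common marginal, \citet{chen} use chaining to reach the rate $n^{-1/2}$ for general VC classes. Our subject is the following main result of \citet{roth}, in which dependence is measured by the constant $\kappa$ of approximate tensorization of entropy (ATE, Definition \ref{def:ATE}).

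\begin{theorem}[{Roth's DKW-type Inequality; \citealp[Theorem 4.9]{roth}}]
\label{thm:roth}
If the law of $X \in \R^n$ fulfills $\kappa$-ATE and $\bar F$ is continuous, then for all $r > 0$,
\begin{align*}
    \P(\Delta_n \geq r) \leq \frac4r \exp\left(-\frac{nr^2}{2\kappa}\right).
\end{align*}
\end{theorem}

Roth's proof, the only one we know of, has two stages. First, the Entropy Method bounds the exponential moments of $\hat F_n(x) - \bar F(x)$ at a fixed $x$. The second stage turns these into pointwise tail bounds, builds a grid of quantiles, brackets both CDFs between neighboring grid points, takes a union bound and balances the mesh against $r$. This leads to a question:
\begin{center}
    \textit{Can the pointwise exponential moments control the supremum directly?}
\end{center}

They can. Since $\hat F_n$ is monotone, a deviation at one point persists to one side of it, and fades at most as fast as $\bar F$ changes. Integrating this observation gives, for every sample and every $\lambda > 0$,
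\begin{align}
    \label{eq:key}
    \sinh(\lambda \Delta_n) \leq \lambda \int_\R \cosh\big(\lambda (\hat F_n - \bar F)\big) \, d\bar F.
\end{align}
The expectation of the integrand is exactly what the Entropy Method bounds. One use of Markov's inequality then proves Theorem \ref{thm:roth}, with $nr^2/\kappa$ in place of $nr^2/(2\kappa)$.

Our simplification concerns the second stage. The first is classical \citep[Chapter 6]{blm} and common to both proofs, and we include it in full. The idea behind \eqref{eq:key} also has a precedent. With a square in place of $\cosh$, it gives the comparison $\Delta_n^3 \leq 3\int (\hat F_n - \bar F)^2 d\bar F$ of the Kolmogorov and Cram\'er-von Mises distances, usually attributed to \citet{choi}. What we add is that its exponential form does all the work of the second stage.

\subsection{Organization}

Sections \ref{sec:mcdiarmid} and \ref{sec:dkw} contain the whole proof of Theorem \ref{thm:roth} and use nothing from later sections. Section \ref{sec:extensions} removes the continuity assumption and the logarithm in the rate, and Section \ref{sec:conclusion} concludes. The Appendix verifies ATE for Gaussian vectors by a known heat-flow argument.

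\subsection{Notation}

We write $x_{-i}$ for the vector $x$ without its $i$-th entry. For $X \sim \nu$ and $f \geq 0$ with $\E|f(X) \log f(X)| < \infty$, let $\Ent(f) := \E[f \log f] - \E[f] \log \E[f]$, where $f$ stands for $f(X)$. The symbols $\E_i$, $\Var_i$ and $\Ent_i$ denote expectation, variance and entropy under the conditional law $\nu(\cdot | X_{-i})$. A measurable function has \emph{bounded differences} $c = (c_1, \dots, c_n)$ if changing its $i$-th argument changes its value by at most $c_i$. Such a function is bounded. All suprema of processes below can be restricted to rational arguments and are thus measurable.

\section{McDiarmid's Inequality}
\label{sec:mcdiarmid}

We begin with the assumption on the joint law and the one consequence of it that we need.

\begin{definition}[Approximate Tensorization of Entropy]
\label{def:ATE}
The law of $X = (X_1, \dots, X_n)$ fulfills $\kappa$-ATE if $\Ent(f) \leq \kappa \sum_{i=1}^n \E[\Ent_i(f)]$ for all $f \geq 0$ with $\E|f \log f| < \infty$.
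\end{definition}

\begin{lemma}[McDiarmid's Inequality in Exponential Form]
\label{lem:mgf}
If the law of $X$ fulfills $\kappa$-ATE and $f$ has bounded differences $c$, then
\begin{align*}
    \E\big[e^{\lambda (f - \E[f])}\big] \leq \exp\left(\frac{\kappa \lambda^2 \|c\|_2^2}{8}\right) \quad \text{for all } \lambda \in \R.
\end{align*}
\end{lemma}

\begin{remark}
The proof consists of the arguments of Hoeffding and Herbst, which are two readings of one identity. Markov's inequality turns the lemma into the tail bound of \citet[Theorem 2.4]{roth}, but Section \ref{sec:dkw} does not need this step.
\end{remark}

\begin{proof}
Replacing $f$ by $-f$ if necessary, let $\lambda > 0$. Under any probability measure, the function $\psi(\lambda) := \log \E[e^{\lambda f}]$ satisfies
\begin{align}
    \label{eq:identity}
    \frac{\Ent(e^{\lambda f})}{\E[e^{\lambda f}]}
    = \lambda \psi'(\lambda) - \psi(\lambda)
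    = \int_0^\lambda t \, \psi''(t) \, dt,
\end{align}
and $\psi''(t)$ is the variance of $f$ after reweighting the measure by $e^{tf}$. Under $\nu(\cdot | X_{-i})$, the values of $f$ lie in an interval of length $c_i$, so this variance is at most $c_i^2/4$. Hence $\Ent_i(e^{\lambda f}) \leq \frac18 \lambda^2 c_i^2 \, \E_i[e^{\lambda f}]$. Now use \eqref{eq:identity} under $\nu$ itself. By ATE,
\begin{align*}
    \frac{d}{d\lambda} \frac{\psi(\lambda)}{\lambda}
    = \frac{\Ent(e^{\lambda f})}{\lambda^2 \, \E[e^{\lambda f}]}
    \leq \frac{\kappa \|c\|_2^2}{8}.
\end{align*}
Since $\psi(\lambda)/\lambda \to \E[f]$ as $\lambda \downarrow 0$, integration gives the claim.
\end{proof}

\section{DKW-type Inequality}
\label{sec:dkw}

\subsection{The Averaging Inequality}

The next lemma involves no randomness. It is \eqref{eq:key} for an arbitrary pair of CDFs, one of them continuous.

\begin{lemma}[Averaging Inequality]
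\label{lem:average}
Let $F$ and $H$ be CDFs, with $F$ continuous. For all $x \in \R$ and $\lambda > 0$,
\begin{align*}
    \sinh\big(\lambda |H(x) - F(x)|\big) \leq \lambda \int_\R \cosh\big(\lambda (H(y) - F(y))\big) \, dF(y).
\end{align*}
\end{lemma}

\begin{proof}
If $F(x) < F(y) < H(x)$, then $y > x$ and so $H(y) \geq H(x)$. If $H(x) < F(y) < F(x)$, then $y < x$ and so $H(y) \leq H(x)$. In both cases $|H(y) - F(y)| \geq |H(x) - F(y)|$. Keep only these $y$ in the integral and substitute $u = F(y)$, which maps $dF$ to Lebesgue measure on $[0,1]$ by continuity. The right hand side is then at least
\[
    \lambda \left| \int_{F(x)}^{H(x)} \cosh\big(\lambda (H(x) - u)\big) \, du \right|
    = \sinh\big(\lambda |H(x) - F(x)|\big). \qedhere
\]
\end{proof}

\subsection{DKW via Averaging}

The two lemmas combine to a stronger form of Theorem \ref{thm:roth}.

\begin{theorem}[DKW-type Inequality with Doubled Exponent]
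\label{thm:main}
If the law of $X \in \R^n$ fulfills $\kappa$-ATE and $\bar F$ is continuous, then for all $r > 0$,
\begin{align*}
    \P(\Delta_n \geq r) \leq \frac4r \exp\left(-\frac{nr^2}{\kappa}\right).
\end{align*}
\end{theorem}

\begin{proof}
For each $y$, the variable $\hat F_n(y)$ has mean $\bar F(y)$ and bounded differences $c_i = 1/n$. Apply Lemma \ref{lem:average} with $H = \hat F_n$ and $F = \bar F$, and take the supremum over $x$. Fubini's theorem and Lemma \ref{lem:mgf} give
\begin{align*}
    \E[\sinh(\lambda \Delta_n)]
    \leq \lambda \int_\R \E\big[\cosh\big(\lambda (\hat F_n(y) - \bar F(y))\big)\big] \, d\bar F(y)
    \leq \lambda \, e^{\kappa \lambda^2/(8n)}.
\end{align*}
Let $s := nr^2/\kappa$ and $\lambda := 4s/r$. By Markov's inequality and $\sinh(4s) = 4 \sinh(s) \cosh(s) \cosh(2s) \geq s e^{3s}$,
\[
    \P(\Delta_n \geq r) \leq \frac4r \cdot \frac{s e^{2s}}{\sinh(4s)} \leq \frac4r \, e^{-s}. \qedhere
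\]
\end{proof}

\begin{remark}
The middle term of the last display equals $\frac{8nr}{\kappa} \, e^{-2s}/(1 - e^{-8s})$. Up to this prefactor, the proof thus reaches the exponent $2nr^2/\kappa$, which for $\kappa = 1$ is that of the classical DKW inequality.
\end{remark}

\section{Extensions}
\label{sec:extensions}

The proof of Theorem \ref{thm:roth} is complete. This section strengthens the statement in two further ways.

\subsection{Discontinuous Marginals}

To handle atoms we use the distributional transform \citep{ruschendorf}: if $Y$ has CDF $F$ and $V$ is independent and uniform on $[0,1]$, then $F(Y-) + V(F(Y) - F(Y-))$ is uniform on $[0,1]$. For $u \in [0,1]$ and $y \in \R$ define
\begin{align*}
    h_u(y) := \P\big(\bar F(y-) + V(\bar F(y) - \bar F(y-)) \leq u\big),
    \qquad
    G(u) := \frac1n \sum_{i=1}^n h_u(X_i) - u.
\end{align*}
For continuous $\bar F$ this is just $h_u(y) = \ind{\bar F(y) \leq u}$. In general, $h_u(y) \in [0,1]$ is nondecreasing in $u$, and $\E[G(u)] = \int h_u \, d\bar F - u = 0$. Moreover, $h_u(y) = 1$ if $y \leq x$ and $u > \bar F(x)$, while $h_u(y) = 0$ if $y > x$ and $u < \bar F(x)$. Thus $G(u) + u \geq \hat F_n(x)$ for $u > \bar F(x)$, and $G(u) + u \leq \hat F_n(x)$ for $u < \bar F(x)$. In particular,
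\begin{align}
    \label{eq:persist}
    |G(u)| \geq |\hat F_n(x) - u| \quad \text{for all $u$ strictly between $\bar F(x)$ and $\hat F_n(x)$}.
\end{align}

\begin{corollary}[Arbitrary Marginals]
Theorem \ref{thm:main} holds without the continuity of $\bar F$.
\end{corollary}

\begin{proof}
Integrating \eqref{eq:persist} as in Lemma \ref{lem:average} gives $\sinh(\lambda \Delta_n) \leq \lambda \int_0^1 \cosh(\lambda G(u)) \, du$. Each $G(u)$ is centered and has bounded differences $1/n$, so the proof of Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Removing the Logarithm via Bisection}

Because of the prefactor $1/r$, Theorems \ref{thm:roth} and \ref{thm:main} give the rate $\sqrt{\kappa/n}$ only up to a logarithm. A different argument avoids this loss.

\begin{theorem}[DKW-type Inequality without Logarithm]
\label{thm:logfree}
If the law of $X \in \R^n$ fulfills $\kappa$-ATE, then for all $t > 0$,
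\begin{align*}
    \P\left(\Delta_n \geq \Big(1 + \frac{1}{\sqrt2}\Big) \sqrt{\frac{\kappa}{n}} + t\right) \leq 2 \exp\left(-\frac{2nt^2}{\kappa}\right).
\end{align*}
\end{theorem}

\begin{remark}
The proof is a form of dyadic chaining that needs only variances. We apply an Efron-Stein-type bound \citep[Chapter 3]{blm} to the \emph{difference of the suprema} over two adjacent intervals, which is unaffected by observations outside them. We then use $2\max(A,B) = A + B + |A - B|$. This identity also drives the tightness argument of \citet{dekking}, where it is used in the opposite direction.
\end{remark}

\begin{proof}
Let $Z$ be a bounded function of $X$. We have $\Ent(1 + \varepsilon Z) = \frac12 \varepsilon^2 \Var(Z) + O(\varepsilon^3)$, uniformly in the underlying measure. Letting $\varepsilon \to 0$ in ATE therefore gives, for any bounded functions $Z_i$ of $X_{-i}$,
\begin{align}
    \label{eq:efronstein}
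    \Var(Z) \leq \kappa \sum_{i=1}^n \E[\Var_i(Z)] \leq \kappa \sum_{i=1}^n \E[(Z - Z_i)^2].
\end{align}

Fix a sign $\sigma \in \{\pm1\}$. For a dyadic interval $I = [a,b] \subseteq [0,1]$, let $S_I := \sup_{u \in I} \sigma G(u)$. Split $I$ at its midpoint into $L = [a,m]$ and $R = [m,b]$, and put $Z := S_R - S_L$. Define $Z_i$ in the same way after replacing $h_u(X_i)$ by $h_m(X_i)$ in $G(u)$. This term does not depend on $u$ and cancels in the difference, so $Z_i$ is a function of $X_{-i}$. The replacement moves $S_L$ by at most $(h_m - h_a)(X_i)/n$ and $S_R$ by at most $(h_b - h_m)(X_i)/n$. Since $0 \leq h_b - h_a \leq 1$, \eqref{eq:efronstein} yields
\begin{align*}
    \Var(Z) \leq \frac{\kappa}{n^2} \sum_{i=1}^n \E[(h_b - h_a)(X_i)] = \frac{\kappa (b-a)}{n}.
\end{align*}
From $2S_I = S_L + S_R + |Z|$ and $\E|Z| \leq |\E[Z]| + \sqrt{\Var(Z)}$ we obtain
\begin{align*}
    \E[S_I] \leq \max\big(\E[S_L], \E[S_R]\big) + \frac12 \sqrt{\frac{\kappa (b-a)}{n}}.
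\end{align*}
Also $\E[S_I] \leq b - a$, because $G$ is centered and $G(a) - (b-a) \leq G(u) \leq G(b) + (b-a)$ on $I$. Starting from $[0,1]$ and passing repeatedly to the half with the larger expectation, we conclude that
\begin{align*}
    \E[S_{[0,1]}] \leq \frac12 \sqrt{\frac{\kappa}{n}} \sum_{k=0}^\infty 2^{-k/2} = \Big(1 + \frac{1}{\sqrt2}\Big) \sqrt{\frac{\kappa}{n}}.
\end{align*}

The supremum $S_{[0,1]}$ has bounded differences $1/n$. By Lemma \ref{lem:mgf} with $\lambda = 4nt/\kappa$ and Markov's inequality, it exceeds its mean by $t$ or more with probability at most $e^{-2nt^2/\kappa}$. Finally, letting $u \to \bar F(x)$ in \eqref{eq:persist} shows that $\Delta_n \leq \sup_u |G(u)|$. Adding the bounds for the two signs completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The DKW-type inequality under ATE follows from the Entropy Method and one integral, without any discretization. ATE enters Theorem \ref{thm:main} only through the exponential moments of $\hat F_n(y)$, so the proof carries over to every dependence model in which these obey the same bound. The bisection argument uses ATE a second time, through variances, and gives the rate $\sqrt{\kappa/n}$ without a logarithm. We do not know whether ATE implies the exact analogue $\P(\Delta_n \geq r) \leq 2e^{-2nr^2/\kappa}$ of Massart's inequality.

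\section{Appendix}

\subsection{ATE for Gaussians via Heat Flow}

Gaussian vectors are the leading example for the results above. \citet[Theorem 3.9]{roth} uses stochastic localization to prove ATE for them, with a constant of the order of the condition number of $\Sigma$. The smaller constant $\kappa^\star$ below is that of \citet{ascolani}, whose proof uses transport maps. We record that the heat-flow method for Brascamp-Lieb inequalities \citep{cll, cce, bcelm} gives it in a few lines. We claim no novelty for this method, whose relevance to Gaussian ATE is noted by \citet[Remark 4]{caputo}.

\begin{theorem}[ATE for Gaussians]
Let $\Sigma \succ 0$ and $D := \operatorname{diag}(\Sigma^{-1})$. Then $\mathcal N(\mu, \Sigma)$ fulfills ATE with constant
\begin{align*}
    \kappa^\star := \lambda_{\max}(D^{1/2} \Sigma D^{1/2}) \leq \lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma).
\end{align*}
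\end{theorem}

\begin{remark}
Together with Lemma \ref{lem:mgf}, this recovers the Gaussian McDiarmid inequality of \citet[Corollary 3.14]{roth}. For the version with the condition number, \citet{zou} give an elementary proof by splitting the covariance.
\end{remark}

\begin{proof}
The bound on $\kappa^\star$ follows from $D_{ii} \leq 1/\lambda_{\min}(\Sigma)$. Write $X = \mu + \Sigma^{1/2} W$ with $W \sim \mathcal N(0, I_n)$ and regard all functions as functions of $W$. Changing only $X_i$ moves $W$ along the unit vector $v_i := \Sigma^{-1/2} D^{-1/2} e_i$, so $\E_i$ integrates out the component of $W$ along $v_i$. The matrix $\sum_i v_i v_i^\top$ is the inverse of $\Sigma^{1/2} D \Sigma^{1/2}$, whose largest eigenvalue is $\kappa^\star$. The projections $\pi_i := I_n - v_i v_i^\top$ therefore satisfy $\sum_i \pi_i \preceq (n - 1/\kappa^\star) I_n$.

Let $P_t f(w) := \E[f(e^{-t} w + \sqrt{1 - e^{-2t}} \, W)]$ and $J(g) := \E[\|\nabla g\|_2^2/g]$. For $f$ bounded between two positive constants, de Bruijn's identity states that $\Ent(f) = \int_0^\infty J(P_t f) \, dt$ \citep[Chapter 5]{bgl}. For $t > 0$, the function $g := P_t f$ is smooth with bounded gradient, and $\nabla \E_i[g] = \E_i[\pi_i \nabla g]$. By Cauchy-Schwarz under $\E_i$,
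\begin{align*}
    \sum_{i=1}^n J(\E_i[g]) \leq \sum_{i=1}^n \E\left[\frac{\|\pi_i \nabla g\|_2^2}{g}\right] \leq \Big(n - \frac{1}{\kappa^\star}\Big) J(g).
\end{align*}
The operators $P_t$ and $\E_i$ commute, since both act coordinatewise in an orthonormal basis containing $v_i$. Integrating over $t$ thus gives
\begin{align*}
    \sum_{i=1}^n \Ent(\E_i[f]) \leq \Big(n - \frac{1}{\kappa^\star}\Big) \Ent(f).
\end{align*}
For general $f$, apply this to $\min(\max(f, 1/k), k)$ and let $k \to \infty$, using Fatou's lemma on the left and dominated convergence on the right. As $\E[\Ent_i(f)] = \Ent(f) - \Ent(\E_i[f])$, the last display is $\kappa^\star$-ATE.
\end{proof}

\end{document}
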